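# Graphs with Prescribed Spectrum and Community Structure, up to a Symmetric Bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideally, the spectral barycentre of a sample of graphs has the mean spectrum of the sample and the community structure of the population. Deciding whether such a graph exists is an instance of the symmetric nonnegative inverse eigenvalue problem. We solve this problem up to a *bulk*, that is, a list of normalized Laplacian eigenvalues symmetric about 1. The only obstructions are the signs of the odd power sums. When these are correct, any community structure can be imposed exactly, and the bulk can be kept away from the outliers. If the data are rational and the trace vanishes, the graph can be taken simple and regular. This is a theorem of Boyle–Handelman type for undirected graphs, where the literal analogue is known to fail. We also prove that a long list with a dense, nearly symmetric bulk needs no additional eigenvalues. This yields exact barycentres of the original size.

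## 1 Introduction, problem statement, and related work

### 1.1 The mean spectrum of a sample of graphs

A *graph* $G$ is given by a symmetric matrix $A$ of nonnegative weights with no zero row. Loops are allowed. The graph is *simple* if it has no loops and all weights are 0 or 1. Put $D=\operatorname{diag}(A\mathbf 1)$ and $\widehat G=D^{-1/2}AD^{-1/2}$. We write $\operatorname{sp}(G)$ for the eigenvalues $1=\theta_1\ge\dots\ge\theta_n$ of $\widehat G$. Those of the normalized Laplacian are $1-\theta_i$.

Meyer [1] defines the barycentre of $G^{(1)},\dots,G^{(T)}$ as a graph minimizing $\sum_t\sum_i(\theta_i-\theta_i^{(t)})^2$. The unconstrained minimizer is the mean spectrum $\bar\sigma$, with entries $T^{-1}\sum_t\theta^{(t)}_i$. We call a barycentre *exact* if its spectrum is $\bar\sigma$. Two obstacles are identified in [1]. No graph need have the spectrum $\bar\sigma$, and a graph that has it need not have the right communities.

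### 1.2 The bulk of the spectrum

A *list* is a finite multiset of real numbers. We write $\sigma+\tau$ for concatenation, $-\sigma$ for the list of negatives, and $\sigma\tau$ for the list of pairwise products. Thus $\sigma-\tau$ means $\sigma+(-\tau)$; nothing is removed. **Throughout, $k$ denotes an odd positive integer**, and
$$s_k(\sigma)=\sum_{\theta\in\sigma}\theta^k .$$

A *bulk* is a list with $\tau=-\tau$. Equivalently, all $s_k(\tau)$ vanish. The spectrum of a stochastic block model consists of a few outliers and a nearly symmetric remainder. The remainder is treated as noise in [1], and replaced by zeros. We keep every prescribed eigenvalue, but allow a bulk to be added.

### 1.3 The community structure: an exact constraint

Let $H$ be a graph, called the *template*. We say that $G$ *refines* $H$ if its vertices can be partitioned into nonempty classes $V_i$, indexed by the vertices of $H$, with the following property. From every vertex of $V_i$, the random walk on $G$ enters $V_j$ with the probability of the step $i\to j$ in $H$.

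The eigenvectors of the walk on $H$ then give eigenvectors for $G$ that are constant on the classes. For a block model, take the blocks as the vertices of $H$, and the sums of the edge probabilities between blocks as its weights. The model need not be balanced or assortative.

### 1.4 Formulation of the problem

Given a list $\sigma$ and a template $H$, we seek a connected graph $G$ and a bulk $\tau$ such that
$$\operatorname{sp}(G)=\sigma+\tau\qquad\text{and}\qquad G\text{ refines }H. \tag{1}$$
If $H$ is a single loop, the second condition is empty.

### 1.5 State of the art

The spectra of symmetric nonnegative matrices of general order have not been characterized [2]. Ellard and Šmigoc [3] showed that essentially all the sufficient conditions known before their work are covered by Soules bases, the tool used in [1]. The guarantees in [1] are asymptotic and concern balanced block models. Ferguson and Meyer [4] use block models to approximate a fixed number of leading adjacency eigenvalues.

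The closest result is the theorem of Boyle and Handelman [5]. A list with a strictly dominant positive entry becomes the spectrum of a primitive matrix, after zeros are appended, as soon as its power sums satisfy the evident sign conditions. Kim, Ormes and Roush [6] proved the integer version. These matrices describe directed graphs.

For symmetric matrices the statement is false, by a theorem of Johnson, Laffey and Loewy [7], and the corresponding problem is listed as open in [8]. Appending arbitrary eigenvalues makes the problem trivial. The survey [2, §6] notes that restrictions between these two extremes seem not to have been studied. A bulk is such a restriction.

### 1.6 Content of the paper: overview of the results

The *odd girth* of a graph is the length of its shortest odd closed walk. A loop has length 1.

**Theorem 1.** *Let $\sigma$ contain 1 once and have all its other entries in $(-1,1)$. Let $H$ be a connected non-bipartite graph of odd girth $g_H$.*

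*(a) Problem (1) has a solution if and only if there is an odd $g\ge g_H$ such that*
$$s_k(\sigma)=0\ \text{ for }k<g,\qquad s_k(\sigma)>0\ \text{ for }k\ge g. \tag{2}$$

*(b) Suppose that this holds, that $0<r\le1$, and that $\sigma$ and $\operatorname{sp}(H)$ have the same entries outside $(-r,r)$. Then $\tau$ can be taken in $(-r,r)$.*

*(c) If in addition $g\ge3$, the weights of $H$ are rational, and $\prod_{\theta\in\sigma}(x-\theta)\in\mathbb Q[x]$, then $G$ can be taken simple and regular.*

The conditions on $\sigma$ in (c) are necessary when $\sigma$ has no zero and no opposite pair. Indeed, a simple graph has trace zero. If $\chi\in\mathbb Q[x]$ is the characteristic polynomial of $\widehat G$, then the polynomial of $\sigma$ is $\chi(x)/\gcd(\chi(x),\chi(-x))$.

Condition (2) is a finite test. If the $n-1$ entries other than 1 have modulus at most $\vartheta$, then $s_k>0$ as soon as $(n-1)\vartheta^k<1$. For a sample of connected graphs that are not all bipartite, the theorem applies to $\bar\sigma$. It therefore decides whether the sample has, up to a bulk, an exact barycentre with a given community structure.

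Our second result adds no eigenvalues. For $x\ge0$ define the *imbalance*
$$N_\sigma(x)=\#\{\theta\in\sigma:\theta>x\}-\#\{\theta\in\sigma:\theta<-x\}.$$

**Theorem 2.** *Fix $0<r\le\theta_*<1$ and an integer $C$. Let $\sigma_n$ be lists such that*

1. *$\sigma_n$ contains 1 once, and its other entries lie in $[-r,\theta_*]$;*
2. *every open subinterval of $(-r,r)$ meets $\sigma_n$ for all large $n$;*
3. *$|N_{\sigma_n}|\le C$;*
4. *$s_1(\sigma_n)=0$, and $\liminf_n s_k(\sigma_n)>0$ for every $k\ge3$.*

*Then, for all large $n$, $\sigma_n$ is the spectrum of a connected graph without loops.*

**Corollary 1.** *Let $\sigma_n^{(1)},\dots,\sigma_n^{(T)}$ be lists of equal length, for instance the spectra of a sample of graphs. Suppose that each sequence satisfies conditions 1–4 with the same constants, and that $\max_{i,t}|\theta_i^{(t)}-\theta_i^{(1)}|\to0$. Then, for all large $n$, their mean is the spectrum of a connected graph without loops.*

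## 2 A tour of the key ideas

Write $\sigma\equiv\sigma'$ when all odd power sums agree. Modulo $\equiv$, lists form a commutative ring with unit $(1)$, and each $s_k$ is a ring homomorphism. Sums and products of lists correspond to direct sums and Kronecker products of matrices.

**Idea 1.** Every list of odd multiples of $h$ is an integer combination of the spectra of folded cubes with edge weight $h$. For small $h$, the $k$th coefficient is close to a positive multiple of $s_k$. Positive power sums thus become nonnegative multiplicities. This settles lists of positive trace.

**Idea 2.** A Kronecker product with the template refines the template and inherits its lack of short odd cycles. We therefore divide $\sigma$ by the spectrum $(1)-\pi$ of a template, using the series $1+\pi+\pi^2+\cdots$. After $m$ terms, the remainder has exponentially many entries, all exponentially small.

**Idea 3.** The remainder is realized by signed matrices that wind around a long odd cycle. A cycle of length $L$ has a lift containing $q^L$ disjoint copies of itself, with weights divided only by $q$. For large $L$ there is room for all the signed matrices, and a double cover removes their signs.

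**Idea 4.** When the list is already dense, an approximate solution on a bounded number of its entries suffices. The other entries are paired with near opposites and attached one pair at a time.

### 2.1 Organization of the paper

Section 3 fixes the vocabulary. Sections 4 and 5 prove Theorem 1, and Section 6 proves Theorem 2 and its corollary. Examples and a discussion follow. The proofs of the lemmata are collected in Section 9.

## 3 Lists and matrices over a field: definitions and properties

Matrices whose spectrum we consider are real and symmetric, and signs are understood entrywise. We write $\operatorname{sp}(W)$ for the eigenvalues of a matrix $W$, and $\mathbf J_q$ for the all-ones matrix of order $q$.

Let $\mathbb F=\mathbb R$ for parts (a) and (b) of Theorem 1, and $\mathbb F=\mathbb Q$ for part (c). For (a) and (b), every mention of $\mathbb F$ can be ignored.

An *$\mathbb F$-list* is a list whose monic polynomial lies in $\mathbb F[x]$. An *$\mathbb F$-matrix* has the form $\Delta^{-1/2}B\Delta^{-1/2}$, where $B$ is symmetric, $\Delta$ is positive diagonal, and both have entries in $\mathbb F$. We call $\Delta_x$ the *scale* of the index $x$. Sums, negatives and products of $\mathbb F$-lists are $\mathbb F$-lists. Direct sums and Kronecker products of $\mathbb F$-matrices are $\mathbb F$-matrices, and their spectra are $\mathbb F$-lists.

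**Lemma 1.** *The $\mathbb F$-matrices are dense among the matrices whose spectrum is a given $\mathbb F$-list.*

A nonnegative matrix $W'$ *refines* $W$ if $W'U=UW$ for a nonnegative rectangular matrix $U$ with one nonzero entry in each row and no zero column. This relation is transitive. We use two examples.

- If $K\ge0$ has a positive eigenvector with eigenvalue 1, then $W\otimes K$ refines $W$.
- To *split* indices, replace each $y$ by copies $p$ with masses $\mu_p\in\mathbb F$ that are positive and sum to 1. Put $U_{py}=\sqrt{\mu_p}$. Then $UWU^T$ refines $W$, its scales are $\Delta_y/\mu_p$, and its new eigenvalues are zeros.

## 4 A solution to problem (1)

### 4.1 Lists with positive trace

The *folded cube* $F_k$ is the adjacency matrix of the Cayley graph of $\mathbb Z_2^k/\langle(1,\dots,1)\rangle$ with the $k$ standard generators. Thus $F_1$ is a loop and $F_3$ is the complete graph on four vertices.

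**Lemma 2.** *Let $\rho$ be a list in $(-r,r)$ with no two opposite nonzero entries, such that $s_k(\rho)>0$ for $k\ge3$. There is $\varepsilon>0$ with the following property. Let $0<h<\varepsilon$, and obtain $\rho'$ by moving each entry of $\rho$ by less than $\varepsilon$ to an odd multiple of $h$. If $s_1(\rho')\ge0$, then $\rho'\equiv\operatorname{sp}(F)$ for a direct sum $F$ of matrices $hF_k$. The eigenvalues of $F$ are odd multiples of $h$ in $(-r,r)$.*

The next lemma sets the outliers aside, so that Lemma 2 creates no large eigenvalues.

**Lemma 3.** *Let $\alpha$ be a list of positive numbers with largest entry $\alpha_1\ge r$, and let $\kappa$ be a list in $(-r,r)$. Suppose that $s_k(\alpha+\kappa)>0$ for $k\ge3$. Then there is a nonnegative matrix $E$, with zero diagonal and spectrum $(1)+\nu$, such that:*

- *the entries of $\nu$ are nonzero rationals, and $\alpha\nu$ lies in $(-r,r)$;*
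- *$\rho=\kappa-\alpha\nu$ satisfies $s_1(\rho)=s_1(\alpha+\kappa)$, and $s_k(\rho)>0$ for $k\ge3$.*

**Lemma 4.** *Let $0<c<r\le1$ with $c$ rational. Let $\kappa$ be an $\mathbb F$-list in $(-r,r)$ with $1+s_k(\kappa)>c$ for all $k$. Then there is a positive $\mathbb F$-matrix with a diagonal entry larger than $c$ and spectrum $(1)+\kappa+\tau$, where $\tau$ is a bulk in $(-r,r)$.*

### 4.2 Signed matrices on a long odd cycle

Let $\ell\ge2$ be even and put $L=2\ell+1$. Write $v(\sigma)=(s_1(\sigma),s_3(\sigma),\dots,s_{L-2}(\sigma))\in\mathbb R^\ell$. A matrix is *$L$-cyclic* if its indices can be labelled by $\mathbb Z_L$ so that nonzero entries occur only between consecutive labels. Its entries may have either sign.

**Lemma 5.** *(a) For every $w\in\mathbb F^\ell$ and $r>0$ there is an $\mathbb F$-list $\kappa$ in $(-r,r)$ with $v(\kappa)=w$.*

*(b) If an $\mathbb F$-list $\zeta$ has $v(\zeta)=0$, then $\zeta\equiv\operatorname{sp}(Z)$ for an $L$-cyclic $\mathbb F$-matrix $Z$.*

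**Lemma 6.** *Let $W$ be a nonnegative $\mathbb F$-matrix containing a cycle of length $L$ with all entries at least $c>0$. Let $b,q$ be positive integers. Let $C_1,C_2,\dots$ be at most $q^L$ $L$-cyclic $\mathbb F$-matrices, each of order at most $b$ and operator norm at most $c/(4bq)$. Then some nonnegative $\mathbb F$-matrix refining $W$ has spectrum*
$$\operatorname{sp}(W)+\sum_j\operatorname{sp}(C_j)+\tau,$$
*where $\tau$ is a bulk in $[-2c,2c]$.*

### 4.3 Necessity of condition (2)

Suppose that (1) holds. Then $s_k(\sigma)=\operatorname{tr}\widehat G^k\ge0$, with strict inequality exactly when $G$ has a closed walk of length $k$. Such walks exist, because $s_k(\sigma)\to1$. Any closed walk can be lengthened by two steps. Hence (2) holds, with $g$ the odd girth of $G$. Closed walks of $G$ project to closed walks of $H$, so $g\ge g_H$.

### 4.4 Division by the template

Assume (2) with $g\ge g_H$, and the hypothesis of (b). Part (a) is the case $r=1$.

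**Step 1: a template of odd girth $g$.** We need a connected graph $H_0$ with rational weights and odd girth $g$, whose eigenvalues other than 1 lie in $(-r,r)$. For $g=1$ take a loop.

For $g\ge3$ we use [9]. For arbitrarily large $d$, there are connected non-bipartite $d$-regular graphs of arbitrarily large girth whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}$. Take one with $2\sqrt{d-1}<rd$ and girth larger than $2g$. Join two vertices at distance $g-1$ by an edge of small rational weight.

Let $\eta=\operatorname{sp}(\widehat H\otimes\widehat H_0)$. This list satisfies (2) with the same $g$, and agrees with $\sigma$ outside $(-r,r)$. Taking the greatest common divisor of their polynomials, write
$$\sigma=\gamma+\sigma',\qquad \eta=\gamma+\eta',$$
where $\sigma'$ and $\eta'$ are $\mathbb F$-lists in $(-r,r)$.

Write also $\eta=(1)-\pi$. Choose $p\ge1$ and $0<\vartheta<1$ such that $\pi$ has at most $p$ entries, all of modulus at most $\vartheta$. Fix $L>g$ as in Section 4.2 with
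$$p\,\vartheta^L<1. \tag{3}$$

**Step 2: the quotient.** By Lemma 5(a) there is an $\mathbb F$-list $\kappa_0$ in $(-r,r)$ with
$$s_k(\kappa_0)=0\quad(k<g),\qquad s_k(\kappa_0)=\frac{s_k(\sigma)}{s_k(\eta)}-1\quad(g\le k<L).$$
Then $\zeta=\sigma'-\eta'-\eta\kappa_0$ lies in $(-r,r)$ and has $v(\zeta)=0$. Define
$$\kappa_m=\kappa_0+\zeta\big((1)+\pi+\dots+\pi^{m-1}\big)+\sigma'-\sigma'.$$
This is an $\mathbb F$-list in $(-r,r)$ that contains $\sigma'$. Summing the geometric series gives
$$\eta\,\big((1)+\kappa_m\big)\equiv\sigma-\zeta\pi^m. \tag{4}$$

For $k<g$ we have $1+s_k(\kappa_m)=1$. For $k\ge g$,
$$1+s_k(\kappa_m)=\frac{s_k(\sigma)-s_k(\zeta)s_k(\pi)^m}{s_k(\eta)}.$$
Both $s_k(\sigma)$ and $s_k(\eta)$ are positive for $k\ge g$ and tend to 1. They are therefore bounded above and away from zero. The term $s_k(\zeta)s_k(\pi)^m$ vanishes for $k<L$, and is $O((p\vartheta^L)^m)$ uniformly in $k\ge L$. So there is a rational $c_0\in(0,r)$ such that $1+s_k(\kappa_m)>c_0$ for all $k$ and all large $m$.

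Let $K_m$ be the matrix given by Lemma 4 for $\kappa_m$ and $c_0$, and put
$$W_m=\widehat H\otimes\widehat H_0\otimes K_m\otimes(\mathbf J_L/L).$$
This matrix refines $\widehat H$. By (4), $\operatorname{sp}(W_m)\equiv\sigma-\zeta\pi^m$.

The matrix $\widehat H\otimes\widehat H_0$ has a closed walk of length $L$, and $K_m$ has a loop of weight above $c_0$. The last factor lets us make the vertices of the walk distinct. Thus $W_m$ contains a cycle of length $L$ with entries at least some $c\in(0,r/2)$ that does not depend on $m$.

**Step 3: the remainder.** By Lemma 5(b), $\zeta\equiv\operatorname{sp}(Z)$ for a fixed $L$-cyclic $\mathbb F$-matrix $Z$.

Factor the polynomial of $\pi^m$ into irreducibles over $\mathbb F$. There are at most $p^m$ factors. Their degrees are bounded independently of $m$, since their roots lie in the finite extension of $\mathbb F$ generated by $\pi$. By Lemma 1, the $j$th factor is the characteristic polynomial of an $\mathbb F$-matrix $T_j$.

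The matrices $C_j=Z\otimes T_j$ are $L$-cyclic. Their orders are bounded by a constant $b$, their norms are at most $\|Z\|\vartheta^m$, and $\sum_j\operatorname{sp}(C_j)\equiv\zeta\pi^m$. Take $q=\lceil p^{m/L}\rceil$. By (3), $q\vartheta^m\to0$, so Lemma 6 applies to $W_m$ for large $m$.

We obtain a nonnegative $\mathbb F$-matrix $W$ that refines $\widehat H$ and has $\operatorname{sp}(W)\equiv\sigma$. Its spectrum consists of $\eta$ and of further entries in $(-r,r)$, which include $\sigma'$. It therefore contains $\gamma+\sigma'=\sigma$, and the remaining entries have vanishing odd power sums. Hence
$$\operatorname{sp}(W)=\sigma+\tau,\qquad \tau\text{ a bulk in }(-r,r). \tag{5}$$

## 5 The reconstruction of the graph

### 5.1 A weighted graph

Let $WU=U\widehat H$. Let $\psi>0$ satisfy $\widehat H\psi=\psi$, and put $\varphi=U\psi$. Then $\varphi>0$ and $W\varphi=\varphi$. The graph $G$ with weights $A_{xy}=\varphi_xW_{xy}\varphi_y$ has degrees $\varphi_x^2$, so $\widehat G=W$. It is connected, because 1 is a simple eigenvalue by (5).

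Put $V_i=\{x:U_{xi}>0\}$. From $x\in V_i$, the walk enters $V_j$ with probability
$$\frac{(WU)_{xj}\,\psi_j}{\varphi_x}=\frac{\widehat H_{ij}\,\psi_j}{\psi_i}.$$
This is the transition probability of $H$. Parts (a) and (b) of Theorem 1 follow.

### 5.2 A simple regular graph

Let $\mathbb F=\mathbb Q$ and $g\ge3$. After splitting all indices, we may assume that every entry of $W$ is smaller than $r$.

Write $W=\Delta^{-1/2}B\Delta^{-1/2}$. The vector $z=\Delta^{-1/2}\varphi$ spans the kernel of the rational matrix $B-\Delta$, so it is rational after scaling. Since $A_{xy}=z_xB_{xy}z_y$, we may take the weights of $G$, and its degrees $d_x$, to be integers. There are no loops, because $s_1(\sigma)=0$.

Let $\mathcal E$ be the edge set of $G$. For $e=xy\in\mathcal E$ write $A_{xy}/(d_xd_y)=n_e/q$, with a common denominator $q$ and $1\le n_e\le q$. Define a simple graph $G'$ on the triples $(x,i,\omega)$ with $1\le i\le d_x$ and $\omega\in\mathbb Z_q^{\mathcal E}$, by
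$$(x,i,\omega)\sim(y,j,\omega')\iff e=xy\in\mathcal E\ \text{ and }\ \omega_e+\omega'_e\in\{1,\dots,n_e\}\pmod q.$$
A vertex over $x$ has $q^{|\mathcal E|}A_{xy}/d_x$ neighbours over $y$. So $G'$ is regular and refines $G$.

The walk operator of $G'$ annihilates the functions with zero average over $i$. The functions that do not depend on $i$ split into three kinds of invariant subspaces.

- The functions constant in $\omega$ give $\operatorname{sp}(G)$.
- Consider the functions that depend on $\omega$ only through $\omega_e$, with mean zero. Only the edge $e=xy$ acts on them. They give zeros and pairs $\pm W_{xy}\mu$ with $|\mu|\le1$.
- The functions orthogonal to all of these are annihilated.

The new eigenvalues thus form a bulk in $(-r,r)$, and in particular $G'$ is connected. This completes the proof of Theorem 1. ∎

## 6 Lists with a dense bulk

Put
$$\Phi_\sigma(x)=\int_0^xN_\sigma=\sum_{\theta\in\sigma}\operatorname{sgn}(\theta)\min(|\theta|,x).$$
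This function is additive in $\sigma$, vanishes on bulks, and is 1-Lipschitz in each entry. For a list in $[-r,r]$ we have $s_k=k\int_0^rx^{k-1}d\Phi$. Integration by parts gives $|s_k|\le2kr^{k-1}\|\Phi\|_\infty$.

**Lemma 7.** *Let $W$ have zero diagonal and positive off-diagonal entries. Every list of sum zero that is close enough to $\operatorname{sp}(W)$ is the spectrum of such a matrix.*

**Lemma 8** (Fiedler [10]). *Let $A,B\ge0$ have positive eigenvectors with eigenvalues $\alpha$ and $a+t$ respectively, where $t>0$ and $a<\alpha$. One can add positive off-diagonal blocks to $A\oplus B$ so that these two eigenvalues become $\alpha+t$ and $a$, and the others are unchanged. The eigenvalue $\alpha+t$ has a positive eigenvector.*

### 6.1 A core of bounded size

We prove Theorem 2. It suffices to obtain the conclusion along a subsequence of any given subsequence.

At most $C$ entries of $\sigma_n$ exceed $r$. We may therefore assume that its $M$ largest entries converge to $1=\theta_1>\theta_2\ge\dots\ge\theta_M>r$, and that the list $\kappa_n$ of its other entries lies in $[-r,r+o(1)]$. The functions $\Phi_{\kappa_n}$ are $(C+M)$-Lipschitz, so we may also assume that they converge uniformly to some $\Phi$. On $[r,1]$ this limit equals $-\sum_j\theta_j$.

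For small $t>0$ put $\alpha_1=1-Mt$, and $\alpha_j=\theta_j+t$ for $2\le j\le M$. We require $\alpha_1>\theta_*+t$. Choose a continuous piecewise linear function $\Psi$ on $[0,r]$, with integer slopes, such that:

- $\Psi(0)=0$, and its initial slope is $C+M+1$;
- $\Phi<\Psi\le\Phi+2t$ on $(0,r]$;
- $\Psi=\Phi(r)+t$ near $r$.

Then $\Psi=\Phi_\kappa$ for a list $\kappa$ of nonzero numbers in $(-r,r)$, and $s_1(\alpha+\kappa)=0$.

If $t$ is small, then $s_k(\alpha+\kappa)>0$ for all $k\ge3$. For large $k$, uniformly in $t$, this holds because $\alpha_1^k>2kr^{k-1}\|\Psi\|_\infty$. For each of the remaining $k$, the power sum tends to $\lim_n s_k(\sigma_n)>0$ as $t\to0$. Fix such a $t$.

Lemma 3 gives $E$, $\nu$ and $\rho$. Cancel the opposite pairs in $\rho$. If its length is odd, append a zero, to be rounded to $h$. Round all entries to odd multiples of $h$, and move one of the original entries by $O(h)$ so that the sum is zero. For small $h$, Lemma 2 gives a matrix $F$. Its trace, and hence its diagonal, vanishes.

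Consider the blocks $W_1=\alpha_1E\oplus F$, and $W_j=\alpha_jE$ for $j\ge2$. Apart from the largest eigenvalue of each block, their eigenvalues form the list $\kappa'=\alpha\nu+\operatorname{sp}(F)$. It lies in $(-r,r)$ and contains no zero.

As $h\to0$, the function $\Phi_{\kappa'}$ tends uniformly to $\Psi$. Moreover $N_{\kappa'}\ge C+M+1$ on an interval $[0,\delta_0)$ that does not depend on $h$. So $\Phi_{\kappa'}>\Phi$ on $(0,1]$ for small $h$. Fix such an $h$, and take $\delta>0$ below all the moduli in $\kappa'$. For some $\varepsilon>0$,
$$N_{\kappa'}\ge C+M+1\ \text{ on }[0,\delta],\qquad \Phi_{\kappa'}>\Phi+\varepsilon\ \text{ on }[\delta,1]. \tag{6}$$

These properties survive small perturbations of $\kappa'$. We may therefore add a small positive constant to all off-diagonal entries of every block, and keep the same notation.

By condition 2, $\kappa_n$ has a sublist $\kappa_n'$ converging to $\kappa'$. By Lemma 7, for large $n$ there are blocks $W_{j,n}$, with zero diagonal and positive off-diagonal entries, whose non-Perron eigenvalues are exactly $\kappa_n'$. Their Perron roots are close to the $\alpha_j$. In particular the root of $W_{1,n}$ exceeds $\theta_*$. For $j\ge2$, the root of $W_{j,n}$ exceeds the $j$th largest entry of $\sigma_n$.

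### 6.2 Attaching the other eigenvalues

Let $\zeta$ be the list of nonzero entries of $\kappa_n$ outside $\kappa'_n$. By (6), there is an integer $C'$ such that, for large $n$,
$$|N_\zeta|\le C',\qquad N_\zeta\le-1\ \text{ on }[0,\delta],\qquad \Phi_\zeta\le-\varepsilon\ \text{ on }[\delta,1].$$

Let $a_1\ge a_2\ge\cdots$ be the positive entries of $\zeta$, and $b_1\ge b_2\ge\cdots$ the moduli of its negative entries. Continue both sequences by zeros. Then $a_{i+C'}\le b_i$ and $b_{i+C'}\le a_i$. By condition 2, it follows that $e_n=\max_i|a_i-b_i|\to0$.

Call an index with $b_i>0$ a *surplus*, a *tie* or a *deficit*, according as $a_i>b_i$, $a_i=b_i$ or $a_i<b_i$. These indices account for all of $\zeta$, since $N_\zeta(0)<0$. For a surplus $i$ we have $N_\zeta(b_i)\ge1$, so $b_i>\delta$. Hence, for large $n$,
$$\sum_{j\ge i}(b_j-a_j)=-\Phi_\zeta(b_i)-\sum_{j\ge i}(a_j-b_i)_+\ \ge\ \varepsilon-C'e_n\ >\ 2C'e_n. \tag{7}$$

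A *piece* with *target* $a$ and *debt* $d>0$ is a nonnegative matrix with zero diagonal and a positive eigenvector of eigenvalue $a+d$. Its other eigenvalues, together with $a$, must be entries of $\sigma_n$ not used elsewhere. By Lemma 8, a piece can be attached to any nonnegative matrix with a positive eigenvector whose eigenvalue exceeds $a$. This produces the eigenvalue $a$, and raises the Perron root of that matrix by $d$.

The blocks $W_{j,n}$ with $j\ge2$ are pieces. We now place all of $\zeta$ in pieces.

*Deficits.* If $a_i>0$, take an edge of weight $b_i$, with target $a_i$. If $a_i=0$, take the zero matrix of order one, with target $-b_i$. In both cases the debt is $b_i-a_i\le e_n$.

*Ties.* Reserve one deficit piece of the second kind. Go through the tie values $y$ in increasing order. For each one, attach the current piece to a union of disjoint edges of weight $y$, one for each tie of that value. The result is a piece with target $y$ and the same debt.

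*Surpluses.* No point lies in more than $2C'$ of the surplus intervals $[b_i,a_i]$. Distribute the surpluses cyclically among $2C'$ classes, so that the intervals in each class are disjoint. Treat the surpluses in order of decreasing index. Each class carries at most one piece at a time.

For a surplus $i$, start with an edge of weight $b_i$. Attach the piece carried by its class, if there is one. Then attach unused deficit pieces $j>i$ until the Perron root exceeds $a_i$. All these pieces have targets below $b_i$. The result is a piece with target $a_i$ and debt at most $e_n$, which the class now carries.

The deficits do not run out. The reserved piece and the other classes hold a total debt of at most $2C'e_n$. So the debt available to $i$ is at least $\sum_{j>i}(b_j-a_j)-2C'e_n$, which exceeds $a_i-b_i$ by (7).

Finally, attach all remaining pieces to $W_{1,n}$, and restore the zeros of $\sigma_n$ by splitting an index. The resulting matrix is irreducible and nonnegative, with zero diagonal. Its non-Perron eigenvalues are the entries of $\sigma_n$ other than 1. Since its trace is zero, its Perron root is 1. As in Section 5.1, it equals $\widehat G$ for a connected graph $G$ without loops. ∎

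### 6.3 Proof of Corollary 1

The mean inherits conditions 1 and 2, and has sum zero. For a decreasing list of length $n$, put $\theta_i'=-\theta_{n+1-i}$. Condition 3 is equivalent to the linear inequalities $\theta_{i+C}\le\theta_i'$ and $\theta'_{i+C}\le\theta_i$, so it also passes to the mean.

Condition 3 gives $\sum_i|\theta_i-\theta'_i|=2\int_0^1|N_\sigma|\le2C$. Moreover
$$2s_k=\sum_i(\theta_i-\theta_i')\,p_k(\theta_i,\theta_i'),\qquad p_k(x,y)=\frac{x^k-y^k}{x-y}.$$
Replacing the arguments of the polynomial $p_k$ by their sample means changes this sum by $o(1)$. Averaging over the sample then gives $s_k(\bar\sigma_n)=T^{-1}\sum_ts_k(\sigma_n^{(t)})+o(1)$. Thus condition 4 holds, and Theorem 2 applies. ∎

## 7 Examples

### 7.1 A mean spectrum that no bulk can repair

The cycle and the path on five vertices have mean spectrum approximately $(1,\ 0.508,\ 0.155,\ -0.758,\ -0.905)$. Here $s_3\approx-0.041$. So this sample has no exact barycentre, even up to a bulk.

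### 7.2 Zeros cannot replace the bulk

For small rational $\varepsilon>0$, let
$$\sigma_\varepsilon=\left(1,\ 1-3\varepsilon,\ -\tfrac23+\varepsilon,\ -\tfrac23+\varepsilon,\ -\tfrac23+\varepsilon\right).$$
Condition (2) holds with $g=3$. Up to a bulk, $\sigma_\varepsilon$ is therefore the spectrum of a connected simple regular graph.

By [7], the nonzero spectrum of a symmetric nonnegative matrix of rank 5 is attained in order 15. If zeros sufficed for arbitrarily small $\varepsilon$, compactness would give a matrix with nonzero spectrum $\sigma_0$. One of its irreducible blocks would have negative trace, which is impossible.

### 7.3 Soules bases do not suffice

By [3], the lists realized by Soules bases are generated from $(0)$ by three operations. These are concatenation, raising the Perron root, and raising it by $t$ while moving another entry by $\pm t$. Each operation preserves the inequalities
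$$\sum_{\theta}\operatorname{sgn}(\theta)(|\theta|-x)_+\ge0,\qquad x\ge0.$$
A bulk does not change the left side. For small $x>0$, the inequality fails for any list of sum zero with more positive than negative entries. The list $(1,\frac14,\frac14,-\frac34,-\frac34)$ is of this kind and satisfies (2).

## 8 Discussion

Theorem 1 shows that, once a bulk is allowed, the two obstacles of Section 1.1 decouple. The spectrum is constrained only by the signs of its odd power sums. The community structure enters only through its odd girth, and through its outliers if these are to stay outside the bulk.

The results have limits. Theorem 1 does not solve the inverse problem in a fixed order. Its bulk may be very large, and we give no useful bound on its length. Theorem 2 keeps the order, but does not prescribe the communities. It also assumes a bounded imbalance. This holds for bounded-rank perturbations of bipartite graphs, but we do not claim it for samples from a block model. A natural next step is a version of Theorem 2 with a template and a growing imbalance.

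## 9 Additional proofs

### 9.1 Proof of Lemma 1

We use the classical trace form. For each irreducible factor $f$ of the polynomial of the list, equip $\mathbb F[x]/(f)$ with
$$\langle a,b\rangle=\sum_{f(y)=0}a(y)b(y).$$
This form takes values in $\mathbb F$ and is positive definite. Multiplication by $x$ is self-adjoint for it. The orthogonal sum over the factors, with multiplicity, carries a self-adjoint operator $X$ with the given spectrum.

Every matrix with that spectrum represents $X$ in a real orthonormal basis. Approximate this basis over $\mathbb F$, and apply Gram–Schmidt without normalizing. We obtain a nearby orthogonal basis $(b_i)$ over $\mathbb F$. After normalization, $X$ is represented by an $\mathbb F$-matrix, with $B_{ij}=\langle b_i,Xb_j\rangle$ and $\Delta_i=\langle b_i,b_i\rangle$. ∎

### 9.2 Proof of Lemma 2

Encode a list of odd integers $j$ by $\sum_j(z^j-z^{-j})$. Lists with the same encoding are equivalent. The eigenvalues of $F_k$ are $k-2|I|$, for the subsets $I\subseteq\{1,\dots,k\}$ of even size. Complementation reverses both the sign of $k-2|I|$ and the parity of $|I|$. So $\operatorname{sp}(F_k)$ is encoded by $(z-z^{-1})^k$.

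For odd $j$, the classical expansion of $\sinh jx$ in powers of $\sinh x$ reads
$$z^j-z^{-j}=\sum_k\frac{\phi_k(j)}{2^{k-1}k!}(z-z^{-1})^k,\qquad \phi_k(j)=j(j^2-1^2)(j^2-3^2)\cdots\big(j^2-(k-2)^2\big).$$
The coefficients are integers, because the inverse change of basis is integral and unitriangular. Thus $\rho'\equiv\sum_kc_k\operatorname{sp}(hF_k)$, where the integer $c_k$ has the sign of $\sum_{x\in\rho'}\phi_k(x/h)$. We show that all $c_k\ge0$.

The entry of $\rho$ of largest modulus is positive, since $s_k(\rho)>0$ for large $k$. Let $hj_*$ be the largest entry of $\rho'$. There is $\vartheta<1$ such that, for small $\varepsilon$, all negative entries of $\rho'$ have modulus at most $\vartheta hj_*$.

For odd $0<j\le j_*$ we have
$$0\le\phi_k(j)\le(j/j_*)^k\phi_k(j_*).$$
Indeed $\phi_k(j)=0$ if $j<k$, and otherwise we compare the factors one by one. Since $\phi_k$ is odd, it follows that $c_k\ge0$ for all $k\ge k_0$, where $k_0$ depends only on $\rho$.

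For $3\le k<k_0$, the quantity $h^k\sum_x\phi_k(x/h)$ tends to $s_k(\rho)>0$ as $\varepsilon\to0$. Also $c_1=s_1(\rho')/h\ge0$. Finally $c_k=0$ for $k>j_*$, so $\|F\|\le hj_*<r$. ∎

### 9.3 Proof of Lemma 3

Choose a rational $\beta\in(0,1)$ such that $\alpha_1\beta<r$ and $\alpha_1\beta$ exceeds all moduli in $\kappa$. Choose an integer $q\ge1/\beta$, and for $m\ge1$ put
$$E=\frac{\mathbf J_{q+1}-I}{q}\otimes\left[\frac12\begin{pmatrix}1-\beta&1+\beta\\1+\beta&1-\beta\end{pmatrix}\right]^{\otimes m}.$$
Its eigenvalues other than 1 are nonzero rationals of modulus at most $\beta$, and $\operatorname{tr}E^k=(1-q^{1-k})(1-\beta^k)^m$. Therefore
$$s_k(\rho)=s_k(\kappa)+s_k(\alpha)\big(1-\operatorname{tr}E^k\big)\ge s_k(\kappa)+(\alpha_1\beta)^k.$$
This is positive for all $k\ge k_0$, where $k_0$ does not depend on $m$. For $3\le k<k_0$, $s_k(\rho)$ tends to $s_k(\alpha+\kappa)>0$ as $m\to\infty$. The claim for $k=1$ follows from $\operatorname{tr}E=0$. ∎

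### 9.4 Proof of Lemma 4

Choose a rational $a<1$ close to 1. Then $(a)+\kappa-(c)$ has all its odd power sums positive, and $\kappa-(c)$ lies in $(-r',r')$ with $r'=\min(r,a)$. Apply Lemma 3 with $\alpha=(a)$ and radius $r'$. It gives $E$ and a list $\rho=\kappa-(c)-a\nu$ with all $s_k(\rho)>0$.

Realize the zeros and opposite pairs of $\rho$ by isolated indices and edges. Round each other entry $x$ down to an odd multiple $x'$ of a small rational $h$. The pair $(x,-x')$ has nonnegative sum, so it is the spectrum of a nonnegative matrix of order two. By Lemma 2, the list of the $x'$ is equivalent to some $\operatorname{sp}(F)$.

Let $A$ be the direct sum of all these matrices, of $aE$, and of the loop $(c)$. Its spectrum is $(a)+\kappa+\tau$, where $\tau$ is a bulk of rationals in $(-r',r')$.

We now raise the Perron root and make the matrix positive, as in Fiedler [10]. Let the columns of $V$ be the unit Perron vectors of the irreducible blocks of $A$, with roots $\alpha_0=a$ and $\alpha_1,\dots,\alpha_p<a$. Let $Y_{j0}=1=-Y_{0j}$ for $j\ge1$, with all other entries zero, and put
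$$B=e^{tY}\operatorname{diag}(1,\alpha_1,\dots,\alpha_p)\,e^{-tY}-\operatorname{diag}(a,\alpha_1,\dots,\alpha_p).$$
For $i,j\ge1$,
$$B_{00}=1-a+O(t^2),\qquad B_{0j}=t(1-\alpha_j)+O(t^2),\qquad B_{ij}=\tfrac{t^2}{2}(2-\alpha_i-\alpha_j)+O(t^3).$$
So $B$ is positive for small $t>0$. The matrix $A+VBV^T$ then exceeds $A$ in every entry, and has spectrum $(1)+\kappa+\tau$. By Lemma 1 we can replace it by a nearby $\mathbb F$-matrix with the same spectrum. ∎

### 9.5 Proof of Lemma 5

#### 9.5.1 Alternating lists

A list is *alternating* if it can be ordered so that $y_1>-y_2>y_3>\dots>0$. For positive $a_0,\dots,a_{p-1}$, let $P(a)$ be the tridiagonal matrix of order $p$ with $P_{11}=a_0$, all other diagonal entries zero, and $P_{i,i+1}=\sqrt{a_i}$. Holtz [11, Corollary 2] proved that the alternating lists are exactly the spectra of these matrices.

Every odd closed walk uses the loop. Hence, for $j<p$,
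$$\operatorname{tr}P^{2j+1}=(2j+1)a_0a_1\cdots a_j+R_j(a_0,\dots,a_{j-1}),$$
where $R_j$ is an integer polynomial that does not depend on $p$. So $a_0,\dots,a_j$ are rational functions over $\mathbb Q$ of $s_1,\dots,s_{2j+1}$. For an alternating $\mathbb F$-list, $P$ is therefore an $\mathbb F$-matrix, with scales $\Delta_1=1$ and $\Delta_{i+1}=a_i\Delta_i$.

It also follows that $v$ maps the alternating lists of length $\ell$ homeomorphically onto an open set $\Omega\subset\mathbb R^\ell$. Let $y(u)$ denote the inverse. It is an $\mathbb F$-list when $u\in\mathbb F^\ell$. Multiplying a list by $t>0$ multiplies $s_k$ by $t^k$, so $\Omega$ is invariant under these dilations.

To prove (a), choose a rational $u\in\Omega$ with $y(u)$ in $(-r,r)$. Take $q$ copies of $y(u+w/q)-y(u)$, with $q$ large.

#### 9.5.2 Two alternating lists with the same moments

*If $\chi$ and $\chi'$ are alternating $\mathbb F$-lists of length at least $\ell$, and $v(\chi)=v(\chi')$, then $\chi-\chi'$ is the spectrum of an $L$-cyclic $\mathbb F$-matrix.*

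Their matrices $P$ and $P'$ share $a_0,\dots,a_{\ell-1}$. Negating the loop of $P'$ negates its spectrum. Take the direct sum of $P$ and this modified matrix, with bases $(e_i)$ and $(e_i')$. For $i\le\ell$, replace $e_i,e_i'$ by $f_i^\pm=(e_i\pm e_i')/\sqrt2$.

In the new basis the two loops become one edge $f_1^+f_1^-$. The $f_i^+$ form a path, and so do the $f_i^-$. Both $f_\ell^\pm$ are joined to $e_{\ell+1}$ and $e'_{\ell+1}$, when these exist. The two tails are unchanged.

Give $f_i^\pm$ the label $\pm(\ell+1-i)\in\mathbb Z_L$, and label each tail $0,1,0,1,\dots$. Every edge then joins consecutive labels. With the scale $2\Delta_i$ at $f_i^\pm$, the matrix is an $\mathbb F$-matrix.

#### 9.5.3 Proof of part (b)

We first write $\zeta\equiv\sum_{j=1}^q\epsilon_j\chi_j$, with signs $\epsilon_j$ and alternating $\mathbb F$-lists $\chi_j$. It is enough to treat the roots $(x_i)$ of an irreducible polynomial. Either they form a bulk, or they have distinct nonzero moduli. In the second case choose rationals $x_i'$ slightly larger than the $x_i$. Then $(x_i')_i-(x_i)_i$ is alternating, and each single entry $(x_i')$ is alternating up to sign.

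Let $R$ exceed all moduli in the $\chi_j$, and also $\sum_j\|v(\chi_j)\|$. By dilating a small ball, we find a ball of radius $R$ in $\Omega$, with rational centre $u_0$, on which all entries of $y(u)$ have modulus larger than $R$. Put $u_j=u_{j-1}+\epsilon_jv(\chi_j)$. Then $u_q=u_0$, because $v(\zeta)=0$.

Since $\ell$ is even, $y(u)+\chi_j$ is alternating for every $u$ in the ball. If $\epsilon_j=1$, apply Section 9.5.2 to $y(u_{j-1})+\chi_j$ and $y(u_j)$. If $\epsilon_j=-1$, apply it to $y(u_{j-1})$ and $y(u_j)+\chi_j$. In both cases
$$\epsilon_j\chi_j+y(u_{j-1})-y(u_j)$$
is the spectrum of an $L$-cyclic $\mathbb F$-matrix. Modulo $\equiv$, the sum of these lists telescopes to $\zeta$. Take for $Z$ the direct sum of the matrices. ∎

### 9.6 Proof of Lemma 6

Let $x_i$, $i\in\mathbb Z_L$, be the cycle. Let $B_i$ be supported on the edge $x_ix_{i+1}$, with an entry in $[c/2,c]$ that is a rational multiple of the entry of $W$. On functions of $\omega\in\{1,\dots,q\}^L$, let $\Pi_i$ average over the $i$th coordinate, and put $\Pi=\prod_i\Pi_i$. Define
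$$S=\Big(W-\sum_iB_i\Big)\otimes\Pi+\sum_iB_i\otimes\Pi_i.$$
This is a nonnegative $\mathbb F$-matrix. It acts as $W$ on the functions constant in $\omega$, so it refines $W$.

On every other joint eigenspace of the $\Pi_i$, it acts as $\sum_{i\in I}B_i$ for a proper subset $I$ of $\mathbb Z_L$. That matrix is a union of paths, so its spectrum is a bulk in $[-2c,2c]$.

For each $\omega$, the indices $(x_i,\omega)$ form a cycle of $S$ with entries at least $c/(2q)$. These $q^L$ cycles are disjoint. Assign one of them to each $C_j$.

Split the $i$th index $y$ of that cycle into one copy for each index $p$ of $C_j$ with label $i$, and one further copy that takes the remaining mass. Choose $\mu_p\in[1/(2b),1/b)$ to be a rational square times $\Delta_y/\Delta_p$, where $\Delta_p$ is the scale of $p$ in $C_j$. The new scale $\Delta_y/\mu_p$ differs from $\Delta_p$ by a rational square, so it also serves as a scale for $C_j$.

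Call the split matrix $S'$. Let $X$ consist of the $C_j$, placed on their copies, and of zeros elsewhere. Wherever $X$ is nonzero, the entry of $S'$ is at least $c/(4bq)$. Hence $|X|\le S'$ entrywise.

We finish with the weighted form of the 2-lift of Bilu and Linial [12]:
$$\frac12\begin{pmatrix}S'+X&S'-X\\S'-X&S'+X\end{pmatrix}.$$
This is a nonnegative $\mathbb F$-matrix that refines $S'$. Its spectrum is $\operatorname{sp}(S')+\operatorname{sp}(X)$. ∎

### 9.7 Proofs of Lemmas 7 and 8

For Lemma 7, consider the map $O\mapsto\operatorname{diag}(OWO^T)$ on the orthogonal group. Its derivative at the identity, in the direction $e_ie_j^T-e_je_i^T$, is $2W_{ij}(e_i-e_j)$. These vectors span the hyperplane of sum zero. Now perturb the eigenvalues of $W$ slightly, keeping their sum zero. By the implicit function theorem, a small rotation restores the zero diagonal. The other entries remain positive.

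For Lemma 8, let $u$ and $w$ be the two unit eigenvectors, and use the off-diagonal block $\sqrt{t(\alpha-a)}\,uw^T$. Only the action on the span of $u$ and $w$ changes. There the trace is $\alpha+a+t$ and the determinant is $a(\alpha+t)$. The eigenvalues are therefore $\alpha+t$ and $a$, and the larger one has a positive eigenvector. ∎
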